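\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\resync}{\textsc{resync}}
\newcommand{\detour}{\textsc{detour}}

\title{Multi-Player Bandits under Adversarial Collisions:\\ A Short Proof of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-player bandits model radios that share a set of channels and lose their reward when they pick the same one. Mahesh, Rangi, Xu and Tran-Thanh showed that cooperative players running their algorithm \resync{} have regret $\tilde O(C)$ when attackers collide with them in $C$ rounds. We give a short, self-contained proof of this theorem, based on the fact that two consecutive attack-free epochs restore optimal play. Their printed bound omits the cost of a single round, which can be as large as the number of players. We prove the bound with this factor and show that it is false without it. We also show that the guarantee needs no synchronization: an algorithm without epochs, restarts or messages has a smaller bound and a still shorter proof. This algorithm does not need to know the reward gap, which answers a question of the same authors.
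\end{abstract}

\section{Introduction}

In a Multi-Player Multi-Armed Bandit (MP-MAB) problem, several players learn on one bandit instance and try to maximize their total reward. The standard application is cognitive radio. Arms are channels, and players who transmit on the same channel collide and earn nothing. Each player notices her own collisions but has no other contact with the rest of the group.

Many algorithms use collisions to carry messages, and an outsider can corrupt those messages cheaply. \citet{MRXT} therefore study cooperative players (defenders) facing malicious players (attackers) whose strategy is unknown. Their main result, Theorem~1 of that paper, concerns an algorithm called \resync{}. With $N$ defenders, $K$ arms, horizon $T$, gap $\Delta$ and $C$ attacked rounds, it states the regret bound
\begin{equation}\label{eq:printed}
O\left(CN^2+CK\frac{\log(K^2T)}{\Delta^2}\right).
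\end{equation}
We simplify this result in two ways. We first give a direct proof for \resync{} itself. We then obtain a stronger guarantee from an algorithm that leaves almost nothing to analyze. Table~\ref{tab:summary} lists the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textit{Algorithm / Reference} & \textit{Prior Knowledge} & \textit{Expected Regret}\\
\midrule
\resync{}, Theorem~\ref{thm:resync} & $T,\Delta,N,j$ & $O\big(\sigma(C+1)(N^2+KL/\Delta^2)\big)$\\
\detour{}, Theorem~\ref{thm:detour} & $T,N,j$ & $O\big(\sigma(CK+KL/\Delta^2)\big)$\\
Lower bound for \resync{}, Theorem~\ref{thm:lower} & $T,\Delta,N,j$ & $\Omega\big(\sigma(C+1)(N^2+KL/\Delta^2)\big)$\\
\bottomrule
\end{tabular}
\caption{Summary of results. Here $L=\log(2K^2T)$, $j$ is the defender's own rank, and $\sigma\le N$ is the optimal expected reward of one round. The lower bound is for a family of instances with $K=2N$.}
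\label{tab:summary}
\end{table}

\subsection{Related work}

The only earlier analysis of \resync{} that we know is that of \citet{MRXT}. It adapts ranking estimates of \citet{RSS}, bounds the time needed to collect enough samples, and proves three synchronization lemmas. It then models the remaining epochs as a Markov decision process played by the attackers and counts the visits to each state. Our proof needs neither the bound on the sampling time nor the decision process. The synchronization properties are theirs (Lemmas~2, 4 and~5 of that paper). We reprove the part that we need as Lemma~\ref{lem:quiet}.

\citet{MV} treat attacks when the rewards differ between players. Their regret is additive in the number of attacked rounds, but their players exchange bits over a channel that the attackers cannot disturb.

Without attackers, \citet{BB}, \citet{BBS} and \citet{LS} give strategies with neither communication nor collisions. The rule by which our algorithm \detour{} reassigns arms is the collision-robust coloring of \citet[Section~2.4]{BBS}, applied to a single parent and child. Its round-robin exploration is standard \citep[see][]{BP}, and so is stopping when confidence intervals separate \citep[see][]{KTAS}. What we add is the observation that these ingredients together withstand adversarial collisions.

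\subsection{Contributions}

\begin{itemize}
\item We prove the regret bound for \resync{}, with the algorithm unchanged, from Hoeffding's inequality and one deterministic lemma (Theorem~\ref{thm:resync}). The proof covers every horizon and any number of adaptive attackers.

\item We give an algorithm, \detour{}, in which each defender stops exploring on her own. Its bound never exceeds that of Theorem~\ref{thm:resync}, is additive in $C$ and $\log T$, and holds without knowledge of $\Delta$ (Theorem~\ref{thm:detour}).

\item We correct the normalization of \eqref{eq:printed}. The original proof charges at most one unit of regret per round, although a round can cost $\sigma$, which may be of order $N$. For $C\ge1$, Theorem~\ref{thm:resync} gives exactly \eqref{eq:printed} for the regret per defender, and for the total regret when $\sigma$ is bounded. As a bound on the total regret with an absolute constant, \eqref{eq:printed} is false. Theorem~\ref{thm:lower} shows this, and shows that Theorem~\ref{thm:resync} is tight up to a constant.
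\end{itemize}

Complete proofs of both upper bounds are in Appendix~\ref{app:proofs}.

\section{Preliminaries}

There are $K$ arms, $N<K$ defenders and $M$ attackers. In each round $t\le T$, every defender pulls an arm, and every attacker pulls an arm or stays silent. The rewards $X_k(t)\in[0,1]$ are then drawn, independently of everything so far, from distributions $\nu_k$ with means $\mu_k$. A player alone on arm $k$ receives $X_k(t)$. Players who share an arm \emph{collide} and receive $0$. A defender observes her reward and whether she collided, but not with whom. This feedback is called \emph{non-distinguishable collision sensing}. The attackers may coordinate, know the instance and see the whole past.

Order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ and assume $\Delta=\mu_{(N)}-\mu_{(N+1)}>0$. Let $S$ be the set of the $N$ best arms and let $\sigma=\sum_{k\in S}\mu_k\le N$. If defender $j$ pulls $\pi^j(t)$ in round $t$, the regret is
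\[
R_T=\sum_{t=1}^T\Big(\sigma-\sum_{j=1}^N\mu_{\pi^j(t)}\,\mathbf 1\{j\text{ does not collide in round }t\}\Big).
\]
A round is \emph{attacked} if some attacker collides with some defender in it. The \emph{attack cost} is the number of attacked rounds, and the defenders do not know it. We keep the assumption under which \resync{} was designed.

\begin{assumption}\label{ass:ranks}
The defenders carry distinct ranks $j\in[N]=\{1,\dots,N\}$. Each knows $N$ and her own rank.
\end{assumption}

Residues modulo $n$ are taken in $[n]$, and $L=\log(2K^2T)$. In both algorithms a defender \emph{records} some of her collision-free rewards. Whether a reward is recorded does not depend on its value, and records are never erased. The following standard estimate is the only probabilistic step.

\begin{lemma}\label{lem:conc}
Let $\cE$ be the event that, for every defender, every arm $k$ and every $n\ge1$, the average of her first $n$ records of $k$ (if she obtains that many) differs from $\mu_k$ by less than $\sqrt{L/n}$. Then $\mathbb P(\cE)\ge1-1/T$.
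\end{lemma}

Call a round \emph{perfect} if the defenders occupy $S$ and none of them collides. Every round has regret in $[0,\sigma]$, and a perfect round has regret $0$. Hence
\begin{equation}\label{eq:count}
\text{if at most $B$ rounds are imperfect on $\cE$, then}\quad \E R_T\le\sigma(B+1).
\end{equation}
We bound the number of imperfect rounds on each run in $\cE$ separately. If the attack cost is random, our upper bounds therefore also hold with its expectation in place of $C$.

\section{The RESYNC Algorithm}

\subsection{Description of \resync{}}

We restate the algorithm of \citet{MRXT}. Put
\[
T_0=8K\lceil L/\Delta^2\rceil,\qquad T_B=T_0+2N^2+N.
\]
Time is cut into $\lfloor T/T_B\rfloor$ epochs of $T_B$ rounds, and play in the leftover rounds is arbitrary. Each defender has a restart \emph{flag}, which she lowers at the start of every epoch. She explores in the first epoch, and after every epoch in which she raised her flag. In all other epochs she exploits. Defender $j$ acts as follows.

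\medskip\noindent\textbf{Exploration.} The epoch has four parts.
\begin{enumerate}
\item \emph{Sequential hopping} ($T_0$ rounds). She pulls arm $t+j \pmod K$. She raises her flag if she collides, and records the reward otherwise. At the end she is \emph{ready} if she holds at least $T_0/K$ records of every arm, counting earlier epochs. If ready, she lets $\Opt$ list the $N$ arms with the largest empirical means, in increasing order of index. If not, she raises her flag.

\item \emph{Sensing} ($N$ blocks of $N$ rounds). If ready, she pulls $\Opt[1]$ throughout block $j$ and raises her flag on a collision there. In the other blocks she pulls $\Opt[1]+1\pmod K$. If not ready, she pulls arm $1$ in all blocks.

\item \emph{Intra-communication} (one round for each $(i,k)\in[N]^2$). If $i=j$, she pulls arm $k$ when her flag is up and arm $j$ when it is down. If $i\ne j$, she pulls arm $j$ and raises her flag on a collision.

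\item \emph{Inter-communication} ($N$ rounds). She pulls $\Opt[1]$ if ready, and arm $1$ otherwise.
\end{enumerate}

\noindent\textbf{Exploitation.} She pulls $\Opt[t+j \pmod N]$ throughout the epoch. She raises her flag if she collides in one of the last $N$ rounds.

\subsection{Analysis of the \resync{} Algorithm}

\begin{theorem}\label{thm:resync}
If the defenders run \resync{} and the attack cost is at most $C$, then
\[
\E R_T\le\sigma\,(C+1)(2T_B+1).
\]
For $C\ge1$ this is $\sigma\cdot O\big(CN^2+CK\log(K^2T)/\Delta^2\big)$, with an absolute constant.
\end{theorem}

For comparison, the original proof, at one unit per round, arrives at $3(C+1)T_B+2C+1$. This exceeds $(C+1)(2T_B+1)$.

Call an epoch \emph{quiet} if it has no attacked round. Call it \emph{synchronized} if all defenders explore in it or all exploit in it.

\begin{lemma}\label{lem:quiet}
On $\cE$, a quiet epoch ends with all flags down if it is synchronized, and with all flags up if it is not.
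\end{lemma}

So one quiet epoch synchronizes the defenders, and a second one sends them all to exploitation. A defender can therefore explore only in the first epoch or within two epochs after an attack. This holds from the start of the game, so the learning period needs no separate treatment. The details are in Appendix~\ref{app:resync}.

\section{The DETOUR Algorithm}

\resync{} keeps the defenders in step because its explorers and exploiters collide with each other. We now choose the exploiters' arms so that this cannot happen. The defenders then have nothing to tell each other.

\subsection{Description of \detour{}}

In round $t$, the \emph{home arm} of defender $j$ is $t+j\pmod K$. Let $H_t$ be the set of the $N$ home arms, which every defender can compute. Defender $j$ passes through two phases, once each.

\medskip\noindent\textbf{Exploration.} She pulls her home arm and records the reward unless she collides. Let $n_k$ be her number of records of arm $k$, and $\hat\mu_k$ their average. She stops as soon as all $n_k\ge1$ and some set $S_j$ of $N$ arms satisfies
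\begin{equation}\label{eq:stop}
\hat\mu_k-\sqrt{L/n_k}\ \ge\ \hat\mu_l+\sqrt{L/n_l}\qquad\text{for all }k\in S_j,\ l\notin S_j.
\end{equation}

\noindent\textbf{Exploitation.} She keeps $S_j$ for the rest of the game and ignores all feedback. If her home arm is in $S_j$, she pulls it. Otherwise her home arm is the $i$-th smallest element of $H_t\setminus S_j$ for some $i$, and she pulls the $i$-th smallest element of $S_j\setminus H_t$. These two sets have the same size, since $|H_t|=|S_j|$.

\subsection{Analysis of the \detour{} Algorithm}

\begin{theorem}\label{thm:detour}
Let $m=\lceil16L/\Delta^2\rceil$. If the defenders run \detour{} and the attack cost is at most $C$, then
\[
\E R_T\le\sigma\big(Km+(K+1)C+1\big)=\sigma\cdot O\left(CK+K\frac{\log(K^2T)}{\Delta^2}\right).
\]
\end{theorem}

Since $Km\le2T_B$ and $K\le 2T_B$, this is at most the bound of Theorem~\ref{thm:resync}. Apart from the factor $\sigma$, it is the rate that \citet{MRXT} state for their second algorithm, \textsc{resync2}. That algorithm does without Assumption~\ref{ass:ranks}, but must be told whether each collision came from an attacker.

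All the synchronization arguments are replaced by the following fact.

\begin{lemma}\label{lem:apart}
On $\cE$, every defender who stops exploring has $S_j=S$, and no two defenders ever pull the same arm.
\end{lemma}

An attacked round thus costs an explorer at most one record, which she makes up in one more cycle of $K$ rounds. The details are in Appendix~\ref{app:detour}.

\section{Lower Bounds}

We show that Theorem~\ref{thm:resync} is tight up to a constant, including the factor $\sigma$.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $K=2N$, and let $C\ge0$ be an integer. There is an instance on which, for all large $T$, one attacker with attack cost exactly $C$ forces \resync{} to incur $R_T\ge N(C+1)T_B/8$.
\end{theorem}

\begin{proof}
Give the arms distinct deterministic rewards, in $[3/4,1]$ for arms $1,\dots,N$ and in $[0,1/4]$ for the others. Then $\cE$ always holds. Since $T_0$ grows like $\log T$, for large $T$ we have $T_0\ge T_B/2$ and $T\ge(3C+1)T_B$. The attacker pulls arm $1$ in the last round of epoch $3i-1$ for $i=1,\dots,C$, and is otherwise silent.

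All defenders explore in epoch $1$, so all exploit in epoch $2$ by Lemma~\ref{lem:quiet}. An attack at the end of that epoch raises exactly one flag. Epoch $3$ is then quiet and not synchronized, so all explore in epoch $4$. The pattern repeats, and all defenders explore in epochs $1,4,\dots,3C+1$.

During sequential hopping in each of these epochs, every defender pulls an arm outside $S$ in $T_0/2$ rounds. Each such pull takes the place of an arm of $S$ and costs at least $1/2$. Hence $R_T\ge(C+1)NT_0/4\ge N(C+1)T_B/8$.
\end{proof}

The expression inside \eqref{eq:printed} is at most $CT_B$. So for $C\ge1$ the total regret can exceed it by a factor of $N/8$. For $C=0$ the expression vanishes, while the regret does not.

\section{Discussion}

The robustness of \resync{} follows from its recovery after any two quiet epochs. The recovery is expensive, since one attack can trigger a full epoch of exploration. \detour{} avoids both this expense and its analysis by letting explorers and exploiters play side by side. Under Assumption~\ref{ass:ranks}, it also answers the question of \citet{MRXT} on handling an unknown $\Delta$ with non-distinguishable collisions.

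We have not addressed their question of removing Assumption~\ref{ass:ranks} in this feedback model. Nor have we determined the best dependence on $N$, $K$ and $\Delta$ over all algorithms. Defenders who share their samples may do better than \detour{}, in which each learns $S$ alone.

\appendix
\section{Proofs}\label{app:proofs}

The only outside result we use is the inequality of \citet{H}: the average of $n$ independent $[0,1]$-valued variables with mean $\mu$ differs from $\mu$ by at least $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
List one defender's records of arm $k$ in order, and extend the list after round $T$ by fresh draws from $\nu_k$. Whether $X_k(t)$ becomes the next entry is settled before $X_k(t)$ is drawn. So each entry has law $\nu_k$ given the earlier ones, and the list is i.i.d. Apply Hoeffding's inequality to its first $n$ entries with $\epsilon=\sqrt{L/n}$. A union bound over defenders, arms and $n\le T$ gives $\mathbb P(\cE^c)\le2NKTe^{-2L}\le1/T$.
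\end{proof}

\subsection{Proof of Theorem~\ref{thm:resync}}\label{app:resync}

Assume $\cE$. A ready defender has at least $8L/\Delta^2$ records of each arm, so her estimates have error less than $\Delta/2$. Every list $\Opt$ ever computed is therefore $S$ in increasing order. Every exploiter has such a list, because an explorer who is not ready raises her flag. Write $a=\min S$.

\begin{proof}[Proof of Lemma~\ref{lem:quiet}]
Suppose the quiet epoch is synchronized. If all exploit, they pull distinct arms and no flag is raised. If all explore, they hop on distinct arms, so each gains $T_0/K$ records of every arm and is ready. Each is then alone on $a$ during her sensing block. With all flags still down, each stays on her own arm during intra-communication. Again no flag is raised.

Now suppose it is not synchronized. We claim that all defenders are ready. Consider the epoch just before the first one in which someone exploits. All defenders explored in it. Had some defender $i$ not been ready, she would have raised her own flag and, in round $(i,k)$, the flag of each other defender $k$, since attackers cannot undo a collision. Then nobody would have exploited next. So all were ready in that epoch, and they remain so.

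It follows that every explorer stays on $a$ during her sensing block and during the last $N$ rounds. Every exploiter visits $a$ in any $N$ consecutive rounds of the epoch. Both kinds are present, so every explorer collides in her sensing block and every exploiter collides in the last $N$ rounds. All flags go up.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resync}]
The first epoch is synchronized, and by Lemma~\ref{lem:quiet} so is every epoch that follows a quiet one. By the lemma again, all defenders exploit in epoch $e\ge2$ unless epoch $e-1$ or $e-2$ contains an attacked round. Thus at most $2C+1$ epochs contain an explorer. In the other epochs, every round that is not attacked is perfect. Fewer than $T_B$ rounds are left over at the end. So \eqref{eq:count} applies with $B=(2C+2)T_B+C$, and $B+1=(C+1)(2T_B+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:detour}}\label{app:detour}

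\begin{proof}[Proof of Lemma~\ref{lem:apart}]
On $\cE$, condition \eqref{eq:stop} implies $\mu_k>\mu_l$ for all $k\in S_j$ and $l\notin S_j$, so $S_j=S$. Defenders who stay home pull distinct arms inside $H_t$. Those who leave home all use the same bijection $H_t\setminus S\to S\setminus H_t$, so they pull distinct arms outside $H_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detour}]
Assume $\cE$. A defender who explores for $K(m+C)$ rounds pulls each arm $m+C$ times, and by Lemma~\ref{lem:apart} she collides at most $C$ times. She then has $n_k\ge m$, hence $\sqrt{L/n_k}\le\Delta/4$, for every $k$. For $k\in S$ and $l\notin S$ this gives
\[
\hat\mu_k-\sqrt{L/n_k}>\mu_k-\Delta/2\ge\mu_l+\Delta/2>\hat\mu_l+\sqrt{L/n_l},
\]
so she stops. After round $K(m+C)$ the defenders therefore pull distinct arms of $S$, and every round that is not attacked is perfect. Apply \eqref{eq:count} with $B=K(m+C)+C$.
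\end{proof}

\end{document}
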